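# Coverage of Credible Sets of Models under the Sparse-Projection Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse-projection posterior of Pal and Ghosal passes conjugate normal draws through the LASSO map, and so assigns a probability to every subset of predictors. We ask whether its highest-probability $(1-\alpha)$-credible set of models contains the true model. Under eigenvalue conditions on the design, the probability that it does not is at most $K(1-\alpha)^{-1}e^{-cM^2}$. Here $M$ is the smallest margin, in units of the noise, by which the beta-min and irrepresentable conditions hold, and the constants are free of the sample size, the dimension and the sparsity. Thus coverage does not need the factor $\sqrt{\log p}$ that selection consistency needs. The result tolerates some violation of both conditions. For Gaussian designs with linear sparsity, it gives coverage tending to one in a regime where no method can select consistently, and we bound the number of models required from above and below. For orthogonal predictors, the limiting coverage jumps from zero to one at a unique critical penalty.

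## 1 Introduction

A regression analysis with many predictors usually ends by reporting one subset of them. The LASSO (Tibshirani, 1996) finds the correct subset if the active coefficients are large enough and the inactive predictors satisfy the irrepresentable condition (Zhao and Yu, 2006; Wainwright, 2009). Since all $p$ decisions must be right at once, these conditions generally have to hold with a margin of order $\sqrt{\log p}$ standard errors. When the dimension and the sparsity are proportional to the sample size and the signals are a bounded number of standard errors, no method recovers the model exactly (Reeves and Gastpar, 2013).

One may then report a set of models (Hansen et al., 2011). Ferrari and Yang (2015) invert $F$-tests when $p<n$. Their set is exactly valid, but retains each superset of the true model with probability at least $1-\alpha$. Li et al. (2019) bootstrap a consistent selector. The repro samples method of Wang et al. (2022) needs no signal strength condition if enough Monte Carlo copies are drawn, while its guarantee for a fixed number of copies assumes a separation that grows with $\log p$.

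The Bayesian counterpart is a set of models with high posterior probability; see Madigan and Raftery (1994) and Griffin (2024). Its coverage is immediate when the posterior probability of the true model tends to one, as in Castillo et al. (2015). We know of no coverage theorem for such sets in regression when that probability tends to zero.

Pal and Ghosal (2024a) introduced the sparse-projection posterior, following the projection approach of Lin and Dunson (2014) and Chakraborty and Ghosal (2021). For fixed $p$ and a penalty of order $n^{-1/2}$, they studied credible regions for the coefficients, and showed how to correct the undercoverage of intervals for an asymptotically uncorrelated predictor. They also noted that the method yields model probabilities. With their tuning, however, the posterior does not settle on any one model. Concentration on the true model was obtained under stronger penalization by Pal and Ghosal (2024b).

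In this paper we keep the penalty of order $n^{-1/2}$ and ask whether the credible set of models covers the truth. We show that a constant margin suffices, however many predictors there are, with no enlargement or recalibration of the set. The reason is that a posterior draw carries both sampling noise and posterior noise. It makes many selection errors, and any particular pattern of errors is less probable than making none. The true model therefore ranks above a typical draw even when its own probability is exponentially small. The main difficulty is to prove this for correlated predictors, where the errors interact.

Section 2 describes the setup and Section 3 states the results. Section 4 evaluates the critical penalty, and Section 5 concludes. Proofs are in the appendix.

## 2 Setup and Methodology

Let $Y=X\theta^0+\varepsilon$, where $X$ is $n\times p$ and the errors are i.i.d. with mean zero and variance $\sigma_0^2$. Let $S_0$ be the support of $\theta^0$, let $s_0=|S_0|$, and let $\gamma$ be the vector of signs of the active coefficients. Partition $X=(X_{(1)},X_{(2)})$ into active and inactive columns, and $C_n=n^{-1}X^{\mathrm T}X$ into corresponding blocks $C_{11},C_{12},C_{21},C_{22}$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $r_\pm=\max(\pm r,0)$. The symbols $\mathbb P_0$ and $\mathbb E_0$ refer to the true distribution.

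Draw $\theta$ from the posterior for the prior $\theta\mid\sigma\sim \mathrm N_p(0,\sigma^2a_n^{-1}I_p)$. The sparse-projection posterior is the law of
$$
\theta^*\in\arg\min_u\{n^{-1}\|X\theta-Xu\|^2+\lambda_n\|u\|_1\}.
$$
If the minimizer is not unique, we use any measurable choice depending on $X\theta$. Let $S^*$ be the support of $\theta^*$, and put $\pi(S\mid Y)=\Pi(S^*=S\mid Y)$.

Rank the models by decreasing $\pi(S\mid Y)$, breaking ties by a fixed order. For $0<\alpha<1$, the **credible set of models** $\mathcal H_{1-\alpha}$ is the shortest initial segment of this ranking with total probability at least $1-\alpha$. No set with that credibility has fewer members.

Put $\tau=\sqrt n\lambda_n/(2\sigma_0)>0$ and define the **margins**
$$
M_j=\begin{cases}\sqrt n|\theta_j^0|/\sigma_0-\tau\gamma_j(C_{11}^{-1}\gamma)_j,&j\in S_0,\\[2pt]
\tau\{1-|(C_{21}C_{11}^{-1}\gamma)_j|\},&j\notin S_0.\end{cases}\tag{2.1}
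$$
Positivity of the first group is a beta-min condition, and positivity of the second is the irrepresentable condition. If $S_0$ is empty, every margin equals $\tau$.

## 3 Main Results

**Assumption 1 (Predictor).** For some $\kappa\ge1$, the largest eigenvalue of $C_n$ is at most $\kappa$. For every $T\supset S_0$ with $|T\setminus S_0|\le k:=\lceil p/\kappa\rceil$, the principal submatrix of $C_n$ indexed by $T$ has smallest eigenvalue at least $1/\kappa$.

**Assumption 2 (Sparsity).** $s_0\le p/2$.

**Assumption 3 (Errors and prior).** The errors are normal. The posterior is taken in the limit $a_n\downarrow0$, at a fixed $\sigma$ with $t:=\sigma^2/\sigma_0^2\in[1/2,2]$.

Assumption 1 holds if all eigenvalues of $C_n$ lie in $[1/\kappa,\kappa]$, and it also allows $p>n$. Under Assumption 3, $X\theta\mid Y\sim\mathrm N_n(P_XY,\sigma^2P_X)$, where $P_X$ projects on the column space of $X$. Hence $\theta^*$ is distributed as the LASSO for the response $Y$ perturbed by independent $\mathrm N_n(0,\sigma^2I_n)$ noise.

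Unless stated otherwise, $c$, $K$ and $M_0$ are positive constants that **depend only on $\kappa$**. Their values may change between occurrences.

**Theorem 1.** *Let Assumptions 1–3 hold and suppose $M=\min_jM_j>0$. Then*
$$
\mathbb P_0(S_0\notin\mathcal H_{1-\alpha})\le\frac{K}{1-\alpha}\,e^{-cM^2}.
$$

The usual bound on the probability that the LASSO misses $S_0$ has an additional factor $p$. That factor cannot be dropped: when $C_n=I_p$, the LASSO selects $S_0$ with probability at most $\{1-2\bar\Phi(\tau)\}^{p-s_0}$.

Theorem 1 is a special case of a result in which some margins may be small or negative. Define
$$
\Sigma=\operatorname{diag}\big(C_{11}^{-1},\;C_{22}-C_{21}C_{11}^{-1}C_{12}\big),\qquad
q_j=\bar\Phi\Big(\frac{M_j}{\sqrt{(1+t)\Sigma_{jj}}}\Big),\qquad m=\sum_{j=1}^pq_j .
$$
Up to a factor of two, $m$ is the expected number of optimality conditions for the true signed model that a posterior draw violates.

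**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that, for some $M\in[M_0,\tau]$,*
$$
\sum_{j=1}^p(M-M_j)_+^2\le cm.\tag{3.1}
$$
*Then*
$$
\mathbb P_0(S_0\notin\mathcal H_{1-\alpha})\le\frac{K}{1-\alpha}\,e^{-c(M^2+m)},\qquad
\mathbb E_0\,\pi(S_0\mid Y)\le Ke^{-cm}.
$$

As $m$ grows, the posterior probability of the true model tends to zero and the coverage tends to one, both exponentially fast.

**Remark 1.** For any signal sizes, (2.1) gives $\sum_j(\tau-M_j)_+^2\le K\tau^2s_0$. Also $m\ge(p/2)\bar\Phi(\tau\sqrt\kappa)$, because inactive margins are at most $\tau$. So if $\tau\ge M_0$ and $s_0\le pe^{-K\tau^2}$, Theorem 2 applies with $M=\tau$, without a beta-min or an irrepresentable condition.

The size of the credible set adapts to the unknown margins.

**Theorem 3.** *Under Assumptions 1–3, whatever the margins,*
$$
\mathbb E_0\log|\mathcal H_{1-\alpha}|\le\frac K\alpha\sum_{j=1}^p\big\{e^{-c(M_j)_+^2}+(M_j)_-^2\big\}.
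$$

If $p\to\infty$ and $\min_jM_j\ge K\sqrt{\log p}$, Theorems 1 and 3 give $\mathcal H_{1-\alpha}=\{S_0\}$ with probability tending to one, which recovers selection consistency. The coverage bound also transfers to the setting of Pal and Ghosal (2024a), with unknown variance and non-normal errors.

**Corollary 1.** *Fix $p$ and $\theta^0$ with $s_0\le p/2$. Suppose that $C_n$ converges to a matrix $C_\infty$ with eigenvalues in $(1/\kappa,\kappa)$, that the rows of $X$ satisfy $\max_i\|X_i\|^2/n\to0$, and that $\sqrt n\lambda_n\to\lambda_0>0$. Let $a_n/\sqrt n\to0$ and give $\sigma^{-2}$ a fixed gamma prior. If $\lim_n\|C_{21}C_{11}^{-1}\gamma\|_\infty\le1-\eta$ for some $\eta>0$, then*
$$
\limsup_{n\to\infty}\mathbb P_0(S_0\notin\mathcal H_{1-\alpha})\le\frac K{1-\alpha}\exp(-c\eta^2\lambda_0^2/\sigma_0^2).
$$

### 3.1 Special Case: Gaussian Predictors and Linear Sparsity

Let $X$ have i.i.d. standard normal entries, independent of the errors. Suppose that $p/n\to r_0\in(0,\infty)$, that $s_0/n\to\delta>0$, and that $\tau$ is fixed. Let $\Theta_n$ consist of the vectors with exactly $s_0$ nonzero entries, each of absolute value at least $\lambda_n=2\tau\sigma_0/\sqrt n$. Probabilities now include the randomness of $X$.

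**Theorem 4.** *Let Assumption 3 hold. There are $\tau_0,c,K>0$, depending only on $r_0$, such that the following hold if $\tau\ge\tau_0$ and $\delta\le c/\tau^2$.*

*(a) Uniformly over $\Theta_n$, $\mathbb P_0(S_0\in\mathcal H_{1-\alpha})\to1$ and, for large $n$,*
$$\mathbb E_0\log|\mathcal H_{1-\alpha}|\le K\alpha^{-1}pe^{-c\tau^2}.$$

*(b) Any nonempty data-dependent set of models $\mathcal G$ with $\inf_{\Theta_n}\mathbb P_0(S_0\in\mathcal G)\ge1/2$ satisfies, for large $n$,*
$$\sup_{\Theta_n}\mathbb E_0\log|\mathcal G|\ge s_0e^{-K\tau^2}.$$

By (b), consistent selection is impossible here and exponentially many models are unavoidable. When $\delta$ is of order $\tau^{-2}$, the two bounds agree up to the constant multiplying $\tau^2$ in the exponent. For large $\tau$, the upper bound is then a very small fraction of $\log\binom p{s_0}$.

### 3.2 Special Case: Orthogonal Predictors

The margins cannot be arbitrarily small. For orthogonal predictors we can locate the boundary exactly. Define
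$$
\pi_\tau(z)=\Phi(z-\tau)+\Phi(-z-\tau),\qquad l_\tau(z)=\log\frac{1-\pi_\tau(z)}{\pi_\tau(z)},\qquad
\chi(\tau)=\int\pi_\tau(z)\,l_\tau(z)\,\phi(z)\,dz .
$$

**Theorem 5.** *The function $\chi$ has a unique zero $\tau_*$ in $(0,\infty)$. Let Assumption 3 hold with $\sigma=\sigma_0$, and let $C_n=I_p$, $p\to\infty$ and $s_0/p\to0$, with $\tau$ fixed. For every $\alpha\in(0,1)$ and any values of the active coefficients,*
$$
\mathbb P_0(S_0\in\mathcal H_{1-\alpha})\to\begin{cases}0,&\tau<\tau_*,\\1,&\tau>\tau_*.\end{cases}
$$

## 4 Numerical Results

The table evaluates the quantities in Theorem 5, with $\chi$ obtained by trapezoidal quadrature. No proof relies on these values.

| $\sqrt n\lambda_n/\sigma_0=2\tau$ | 1.6 | 2.0 | 2.2 | 2.4 | 3.0 |
|---|---|---|---|---|---|
| Fraction of noise predictors selected by the LASSO | 0.42 | 0.32 | 0.27 | 0.23 | 0.13 |
| Fraction selected by a posterior draw | 0.57 | 0.48 | 0.44 | 0.40 | 0.29 |
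| $\chi(\tau)$ | −0.324 | −0.113 | −0.036 | 0.025 | 0.135 |
| Limiting coverage | 0 | 0 | 0 | 1 | 1 |

Interpolation gives $\tau_*\approx1.16$, so the critical penalty is about $2.3\sigma_0/\sqrt n$. This lies inside the range of penalties in the calibration table of Pal and Ghosal (2024a). Below it, intervals for single coefficients can be recalibrated, but no fixed credibility level gives coverage of the model. Just above it, every level does, although the LASSO still selects nearly a quarter of the noise predictors.

## 5 Conclusion

The sparse-projection posterior gives valid sets of models well before it gives a consistent choice of model. Outside the orthogonal case, we have not made the constants explicit. The finite-sample results use normal errors and a deterministic penalty, and Assumption 1 restricts $p$ to a constant multiple of $n$. The cases of $p\gg n$ and of a cross-validated penalty remain open.

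## Appendix: Proofs

Assumptions 1–3 are in force in the lemmas. Put $Z=X/\sqrt n$, $\mu=X\theta^0/\sigma_0$, and
$$
x=Y/\sigma_0=\mu+g,\qquad y=x+\sqrt t\,g',
$$
where $g,g'$ are independent $\mathrm N_n(0,I_n)$ vectors. The symbols $\mathrm P$ and $\mathrm E$ refer to their joint law. We realize $u=\sqrt n\theta^*/\sigma_0$ as a function of $y$ minimizing $\frac12\|y-Zu\|^2+\tau\|u\|_1$. The optimality condition is that $v=Z^{\mathrm T}(y-Zu)$ is a subgradient of $\tau\|\cdot\|_1$ at $u$. Put $b^*=u+v$.

We compare $b^*$ with its analogue for the primal–dual witness of Wainwright (2009):
$$
\tilde u(y)=\big(C_{11}^{-1}(Z_{(1)}^{\mathrm T}y-\tau\gamma),\,0\big),\qquad \tilde v(y)=Z^{\mathrm T}\{y-Z\tilde u(y)\},\qquad b(y)=\tilde u(y)+\tilde v(y).
$$
Note that $\tilde v=\tau\gamma$ on $S_0$. The map $b$ is affine, and its linear part $L$ satisfies $LL^{\mathrm T}=\Sigma$. By Assumption 1, $\|L\|^2\le\kappa$, and every principal submatrix of $\Sigma$ of order at most $k$ has smallest eigenvalue at least $1/\kappa$.

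Define the 1-Lipschitz functions $d_j(r)=\gamma_jr-\tau$ for $j\in S_0$ and $d_j(r)=\tau-|r|$ for $j\notin S_0$. If all $d_j(b_j(y))\ge0$, then $\tilde u(y)$ is a minimizer. If all are positive, it is the only minimizer, because $v$ is the same for all minimizers and $C_{11}$ is invertible. In that case $S^*=S_0$.

The margins are $M_j=d_j(b_j(\mu))$. In the lemmas we keep $S_0$ and $\gamma$ fixed, allow **any** $\mu\in\mathbb R^n$, and define the margins, and hence $m$, by this formula.

Write $b=b(y)$ and $f=L(y-\mu)\sim\mathrm N_p(0,(1+t)\Sigma)$. Let $D$ be the set of coordinates at which $u$ has the wrong sign, counting zero as a sign, and let $D_0=S^*\triangle S_0\subset D$. For every $j$,
$$
M_j-d_j(b_j^*)\le|f_j|+|b^*_j-b_j|.\tag{A.1}
$$
Here $d_j(b^*_j)\ge0$ off $D$, $d_j(b_j^*)\le0$ on $D$, and $d_j(b_j^*)\le-2\tau$ on $D\setminus D_0$. In particular,
$$
M_j\le(2|f_j|-M_j)_++2|b_j^*-b_j|,\qquad j\in D.\tag{A.2}
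$$
Finally, put $k_0=k/(5\kappa^2)$ and
$$
W(T)=\sum_{j\in T}(M_j)_+^2,\qquad\rho^2=\sum_j(|f_j|-M_j)_+^2,\qquad Q(f)=\sum_j(2|f_j|+3-M_j)_+^2 .
$$

We use three Gaussian inequalities.

* **Concentration** (Ledoux, 2001). A 1-Lipschitz function of a standard normal vector exceeds its mean, or its median, by more than $r$ with probability at most $e^{-r^2/2}$.
* **Šidák's inequality** (Šidák, 1967). For a centered normal vector $G$, $\mathrm P(|G_j|<r_j\text{ for all }j)\ge\prod_j\mathrm P(|G_j|<r_j)$.
* **Decoupling**, a form of the Brascamp–Lieb inequality (Chen et al., 2015, Theorem 1(i)). If $G$ is centered normal with covariance $\Gamma\preceq r\operatorname{diag}(\Gamma)$, then $\mathrm E\prod_j\varphi_j(G_j)\le\prod_j\{\mathrm E\varphi_j(G_j)^r\}^{1/r}$ for measurable $\varphi_j\ge0$. It applies to $f$ with $r=\kappa^2$.

The variances of the $f_j$ lie in $[1/\kappa,3\kappa]$. Standard normal tail bounds therefore give a constant $\vartheta=\vartheta(\kappa)$ such that, for $M_j\ge1$,
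$$
q_j\ge e^{-\vartheta M_j^2},\qquad \mathrm E(|f_j|-M_j)_+^2\le Kq_j/M_j^2,\qquad\mathrm P(f_j\ge M_j+1/M_j)\ge cq_j.\tag{A.3}
$$
For arbitrary margins they give
$$
\mathrm EQ(f)\le K\sum_j\{e^{-c(M_j)_+^2}+(M_j)_-^2\}.\tag{A.4}
$$
Since $\bar\Phi^{1/2}$ is Lipschitz, we also have
$$
\bar\Phi(r)\le2\bar\Phi(r')+K(r-r')^2,\qquad r,r'\in\mathbb R.\tag{A.5}
$$

The first lemma is an error bound in the style of Hoffman (1952) that needs only sparse eigenvalues.

**Lemma 1.** *Let $J_1,\dots,J_p$ be nonempty closed intervals, and let $z\in\mathbb R^p$ be within distance $r$ of $\prod_jJ_j$. Let $N$ be the number of $j$ with $[z_j-1,z_j+1]\not\subset J_j$. If $N+\kappa^2r^2\le k$, then $z+Lh\in\prod_jJ_j$ for some $h$ with $\|h\|\le\sqrt\kappa\,r$.*

**Proof.** For $|T|\le k$, let $h_T$ be the unique shortest vector with $(z+Lh)_j\in J_j$ for all $j\in T$. By the eigenvalue bound on $\Sigma$, it exists and $\|h_T\|\le\sqrt\kappa\,r$. Choose $T$ to maximize $\|h_T\|$, and let $T'$ be the set of all $j$ for which $(z+Lh_T)_j$ is not interior to $J_j$. Each such $j$ is counted by $N$ or has $|(Lh_T)_j|\ge1$. Hence $|T'|\le N+\kappa^2r^2\le k$.

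The constraints in $T\setminus T'$ are slack at $h_T$, so $h_{T\cap T'}=h_T$ by convexity. The vector $h_{T'}$ satisfies the constraints in $T\cap T'$ and is no longer than $h_T$. By uniqueness it equals $h_T$. Thus $h_T$ satisfies the constraints in $T'$, and it satisfies the others by the definition of $T'$. ∎

**Lemma 2.** *(a) There are nonrandom subspaces $\mathcal E_T$ of dimension at most $|T|$ such that $b^*-b\in\mathcal E_D$.*

*(b) If $Q(f)\le k_0$, then $\|b^*-b\|\le3\kappa\rho$.*

**Proof.** (a) We have $C_n(u-\tilde u)+(v-\tilde v)=0$. As $C_{11}$ is invertible, this expresses $((u-\tilde u)_{S_0},(v-\tilde v)_{S_0^c})$ as a fixed linear function of $((v-\tilde v)_{S_0},(u-\tilde u)_{S_0^c})$. The latter vector vanishes off $D$. So $b^*-b$ is a fixed linear image of a vector supported on $D$.

(b) Take $z=b$ and $J_j=\{d_j\ge0\}$ in Lemma 1. Since $d_j(b_j)\ge M_j-|f_j|$, we may take $r=\rho$, and both $N$ and $\rho^2$ are at most $Q(f)$. Thus $N+4\kappa^2\rho^2\le k$. We obtain $y'$ with $\|y-y'\|\le\sqrt\kappa\rho$ at which $u'=\tilde u(y')$ and $v'=\tilde v(y')$ satisfy the optimality condition. Moreover $\|u'+v'-b\|\le\kappa\rho$.

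The vector $y-y'$ is the sum of $Z(u-u')$ and the difference of the two residuals. These summands have inner product $\langle u-u',v-v'\rangle\ge0$, so each has norm at most $\sqrt\kappa\rho$. Hence $\|v-v'\|\le\kappa\rho$ and $\|(v-b)_{S_0^c}\|\le2\kappa\rho$.

Every $j\in S^*\setminus S_0$ has $|v_j|=\tau$, so it is counted by $N$ or has $|v_j-b_j|\ge1$. Therefore $|S^*\setminus S_0|\le N+4\kappa^2\rho^2\le k$. Assumption 1 now gives $\|u-u'\|\le\sqrt\kappa\|Z(u-u')\|\le\kappa\rho$. Adding the three bounds proves (b). ∎

In Lemmas 3–5, **all margins are at least $M\ge M_0$**. Then $\tau\ge M$, since there is an inactive predictor. Recall that $k_0\ge p/(5\kappa^3)$. By (A.4), Markov's inequality bounds $\mathrm P(Q(f)>k_0)$ by $Ke^{-cM^2}$, and concentration of $Q(f)^{1/2}$ bounds it by $e^{-cp}$. As $m\le p$,
$$
\mathrm P(Q(f)>k_0)\le Ke^{-c(M^2+m)}.\tag{A.6}
$$

**Lemma 3.** *There is $K_0=K_0(\kappa)$ such that $\mathrm P\{-\log\pi(S_0\mid Y)>K_0m+2r^2\}\le e^{-r^2/2}$ for all $r>0$.*

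**Proof.** Let $A=\{y:|(L(y-\mu))_j|<M_j\text{ for all }j\}$ and $F(x)=-\log\mathrm P(y\in A\mid x)$. Since $S^*=S_0$ on $A$, it suffices to bound $F$.

Put $\zeta=Lg$ and $\Delta=\sum_j(|\zeta_j|+1-M_j)_+^2$. If $Q(\zeta)\le k_0$, Lemma 1 applies with $z=\zeta$ and $J_j=[1-M_j,M_j-1]$. It gives $h$ with $\|h\|^2\le\kappa\Delta$ and $r_j:=M_j-|\zeta_j+(Lh)_j|\ge1$ for all $j$.

The symmetric set $B=\{z:|(Lz)_j|<r_j\text{ for all }j\}$ satisfies $x+h+B\subset A$. By symmetry and Šidák's inequality,
$$
\mathrm P(y\in A\mid x)\ge e^{-\|h\|^2/(2t)}\,\mathrm P(\sqrt t g'\in B\mid x)\ge e^{-\kappa\Delta}\prod_j\big\{1-2\bar\Phi(r_j/\sqrt{t\Sigma_{jj}})\big\}.
$$
The factors are bounded away from zero. Using (A.5) and $\|Lh\|^2\le\kappa^2\Delta$, we get
$$
F(x)\le K\Big\{\Delta+\sum_j\bar\Phi\Big(\frac{M_j-|\zeta_j|}{\sqrt{t\Sigma_{jj}}}\Big)\Big\}.
$$
The $j$th term of the sum has mean at most $2q_j$. Also $\mathrm E\Delta\le Km$, because $\operatorname{Var}\zeta_j\le\frac23\operatorname{Var}f_j$. For large $M_0$, $\mathrm P(Q(\zeta)>k_0)<1/4$. By Markov's inequality, the median of $F$ is therefore at most $K_0m/2$ for some $K_0$.

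Next, $\nabla F=-t^{-1/2}\bar g$, where $\bar g=\mathrm E(g'\mid x,\,y\in A)$. Jensen's inequality gives $e^{\langle z,\bar g\rangle}\le e^{F+\|z\|^2/2}$ for every $z$. Taking $z=\bar g$ yields $\|\bar g\|^2\le2F$. Thus $\|\nabla F\|^2\le4F$, so $\sqrt F$ is 1-Lipschitz. Concentration about the median completes the proof. ∎

The next lemma shows that interactions between coordinates cannot cancel the selection errors of a draw.

**Lemma 4.** *For every $R\ge1$, $\mathrm P\{W(D_0)\le Rm\}\le Ke^{-cm}$. Here $M_0,c,K$ may also depend on $R$.*

**Proof.** Choose signs $\nu_j$ with $d_j(b_j(\mu)+\nu_jr)=M_j-r$ for $r\ge0$. Define
$$
V=\{j:\nu_jf_j\ge M_j+1/M_j\},\qquad\xi_j=\nu_jM_j\mathbf 1\{j\in V\}.
$$
If $j\notin D$, then $\nu_j(b_j^*-b_j(\mu))\le M_j$. Hence $\xi_j(b_j-b_j^*)\ge1$ on $V\setminus D$. Let $P_T$ project on the subspace obtained from $\mathcal E_T$ by setting the coordinates in $T$ to zero. Lemma 2(a) gives
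$$
|V\setminus D|\le\sum_{j\notin D}\xi_j(b_j-b_j^*)\le\|P_D\xi\|\,\|b-b^*\|.\tag{A.7}
$$

Fix a small $\epsilon>0$. We claim that each of the following events fails with probability at most $Ke^{-cm}$. The constants $c_1,K_1,K_2$ do not depend on $\epsilon$, while $M_0,c,K$ may.

*(i) $|V|\ge c_1m$.* Decoupling and (A.3) give $\mathrm Ee^{-|V|}\le e^{-2c_1m}$. Apply Markov's inequality.

*(ii) $\|P_T\xi\|\le K_1\sqrt m$ for all $T$ with $W(T)\le2Rm$.* Since $|\xi_j|\le|f_j|$, the variables $\xi_j-\mathrm E\xi_j$ are uniformly sub-Gaussian. Decoupling gives $\mathrm Ee^{\langle z,\xi-\mathrm E\xi\rangle}\le e^{K\|z\|^2}$ for all $z$. A $1/2$-net of the unit sphere in the range of $P_T$ then yields
$$\mathrm P\{\|P_T(\xi-\mathrm E\xi)\|>r\}\le5^{|T|}e^{-cr^2}.$$
Moreover $\|\mathrm E\xi\|^2\le\sum_jM_j^2q_j^2\le Km$. A union bound now proves the claim, because by (A.3),
$$
\sum_{T:\,W(T)\le2Rm}5^{|T|}\le e^{2\vartheta Rm}\prod_j(1+5e^{-\vartheta M_j^2})\le e^{(2\vartheta R+5)m}.
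$$

*(iii) $\rho\le\epsilon\sqrt m$ and $\|b-b^*\|\le3\kappa\epsilon\sqrt m$.* By (A.3), $\mathrm E\rho^2\le Km/M^2\le\epsilon^2m/4$ for large $M_0$. Use concentration, (A.6) and Lemma 2(b).

*(iv) $\sum_{j:M_j>K_2\tau}(2|f_j|-M_j)_+^2\le\epsilon^2m$.* At least $p/2$ margins are at most $\tau$, so $m\ge(p/2)e^{-\vartheta\tau^2}$. For large $K_2$ and $M_0$, the sum has mean at most $Kpe^{-(\vartheta+1)\tau^2}\le\epsilon^2m/4$. Apply concentration to its square root.

Suppose that (i)–(iv) hold. If $W(D)\le2Rm$, then (A.7) gives
$$
c_1m\le|D|+|V\setminus D|\le(2R/M^2+3\kappa K_1\epsilon)\,m.
$$
This is false when $\epsilon$ is small and $M_0$ is large. Hence $W(D)>2Rm$.

It remains to remove the sign reversals. For $j\in D\setminus D_0$, (A.1) gives $2\tau\le(|f_j|-M_j)_++|b_j^*-b_j|$. Use this to bound $M_j$ when $M_j\le K_2\tau$, and use (A.2) otherwise. By (iii) and (iv), $W(D\setminus D_0)\le K_3\epsilon^2m$ with $K_3=K_3(\kappa)$. For small $\epsilon$ this is at most $m$, and so $W(D_0)>Rm$. ∎

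**Lemma 5.** *We have $\mathrm P(S^*=S_0)\le Ke^{-cm}$ and*
$$
\mathrm P\{S^*\ne S_0,\ \pi(S^*\mid Y)>\tfrac12\pi(S_0\mid Y)\}\le Ke^{-c(M^2+m)}.\tag{A.8}
$$

**Proof.** The first bound is contained in Lemma 4. For the second, put
$$\beta=1/(800\kappa),\qquad R=\max(1,2K_0/\beta),\qquad w=\max(M^2,Rm).$$
Lemma 3 with $r^2=\beta w/4$ gives
$$
\mathrm P\{\pi(S_0\mid Y)<e^{-\beta w}\}\le e^{-\beta w/8}.\tag{A.9}
$$

Let $\Omega$ be the event that $W(D_0)\ge w$ and $\|b^*-b\|\le\sqrt w/2$. It depends only on $y$. If $w=M^2$, its first condition holds whenever $S^*\ne S_0$. Otherwise that condition is controlled by Lemma 4. The second condition is controlled by $\mathrm E\rho^2\le Kw/M^2$, concentration, (A.6) and Lemma 2(b). Hence
$$\mathrm P(\{S^*\ne S_0\}\setminus\Omega)\le Ke^{-cw}.$$

For nonempty $T$ and signs $\varsigma\in\{\pm1\}^T$, define
$$
\ell_{T,\varsigma}=\{\kappa W(T)\}^{-1/2}\sum_{j\in T}\varsigma_jM_jL_j,\qquad r_T=\{W(T)/(4\kappa)\}^{1/2},
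$$
where $L_j$ is the $j$th row of $L$. Then $\|\ell_{T,\varsigma}\|\le1$. On $\Omega$, let $\ell$ be this vector for $T=D_0$ and $\varsigma_j=\operatorname{sign}f_j$. By (A.1) and the Cauchy–Schwarz inequality, $\sum_{j\in D_0}M_j|f_j|\ge W(D_0)/2$. Equivalently, $\langle\ell,y-\mu\rangle\ge r_{D_0}$.

We now use the Gaussian decomposition familiar from randomized selective inference (Rasines and Young, 2023). The vector $g'-\frac{\sqrt t}{1+t}(y-\mu)$ is independent of $y$ and has covariance $I_n/(1+t)$. Also $\sqrt t/(1+t)\ge2/5$ and $r_T^2/50=4\beta W(T)$. Conditioning on $y$ therefore gives
$$
\mathrm P\big(\Omega\cap\{\langle\ell,g'\rangle<r_{D_0}/5\}\big)\le e^{-4\beta w}.
$$

Next condition on $x$, which is independent of $g'$. At most $2e^{\beta w}$ models $S$ have $\pi(S\mid Y)>e^{-\beta w}/2$. Take one of them for which $T=S\triangle S_0$ has $W(T)\ge w$. Since $|T|\le W(T)/M^2$, for large $M_0$,
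$$
\mathrm P\big(\max_\varsigma\langle\ell_{T,\varsigma},g'\rangle\ge r_T/5\;\big|\; x\big)\le2^{|T|}e^{-4\beta W(T)}\le e^{-2\beta w}.
$$
Summing over these models and combining the bounds,
$$
\mathrm P\{S^*\ne S_0,\ \pi(S^*\mid Y)>e^{-\beta w}/2\}\le Ke^{-cw}+e^{-4\beta w}+2e^{-\beta w}.
$$
Together with (A.9) and $w\ge(M^2+m)/2$, this proves (A.8). ∎

**Proof of Theorems 1 and 2.** Let $\Delta$ be the sum in (3.1), and suppose $\Delta\le c_2m$ for a small $c_2=c_2(\kappa)$. Apply Lemma 1 with $z=b(\mu)$ and $J_j=\{d_j\ge M-2\}$. These intervals are nonempty because $M\le\tau$. We have $N\le\Delta$ and may take $r^2=\Delta\le c_2p$, so the lemma applies.

We obtain $\mu'=\mu+h$, with $\|h\|^2\le\kappa\Delta$, whose margins satisfy $M_j'\ge M-2$ and $\sum_j(M_j'-M_j)^2\le\kappa^2\Delta$. By (A.5), its value $m'$ satisfies $m\le2m'+K\Delta$. Hence $m'\ge m/4$ for small $c_2$.

For any event $B$ determined by $(x,y)$, the Cauchy–Schwarz inequality gives
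$$
\mathrm P_\mu(B)\le e^{\|h\|^2/2}\,\mathrm P_{\mu'}(B)^{1/2}\le e^{\kappa c_2m/2}\,\mathrm P_{\mu'}(B)^{1/2}.
$$
The two events in Lemma 5 are defined without reference to $\mu$. Apply that lemma at $\mu'$ and take $c_2$ small. Both of its bounds then hold at $\mu$, with new constants. The first is the stated bound on $\mathbb E_0\pi(S_0\mid Y)$.

If $S_0\notin\mathcal H_{1-\alpha}$, every model in $\mathcal H_{1-\alpha}$ differs from $S_0$ and has a positive probability that is at least $\pi(S_0\mid Y)$. The event in (A.8) then has conditional probability at least $1-\alpha$ given $Y$. Markov's inequality proves Theorem 2.

In Theorem 1, $\Delta=0$ and $M\le\tau$. The case $M\ge M_0$ follows from Theorem 2, and the case $M<M_0$ follows by enlarging $K$. ∎

**Proof of Theorem 3.** By (A.2) and Lemma 2(b), $W(D_0)\le K_4Q(f)$ whenever $Q(f)\le k_0$, where $K_4=K_4(\kappa)$. Put $r=\mathrm E\{Q(f)\mid Y\}/\alpha$. If $r\le k_0$, Markov's inequality shows that $\{S:W(S\triangle S_0)\le K_4r\}$ has credibility at least $1-\alpha$. Its cardinality is at most
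$$
\sum_Te^{K_4r-W(T)}=e^{K_4r}\prod_j\big(1+e^{-(M_j)_+^2}\big).
$$
If $r>k_0$, then $\log2^p\le5\kappa^3r$. In both cases, $\log|\mathcal H_{1-\alpha}|\le Kr+\sum_je^{-(M_j)_+^2}$. Take expectations and use (A.4). ∎

**Proof of Corollary 1.** Let $\hat\theta^{\mathrm R}$ be the mean of the unprojected posterior. Lemmas 1 and 2 of Pal and Ghosal (2024a) show that $U_n=\sqrt n(\hat\theta^{\mathrm R}-\theta^0)$ converges in law to $U\sim\mathrm N_p(0,\sigma_0^2C_\infty^{-1})$, and that the posterior of $\sigma$ is consistent. Hence the posterior of $\sqrt n(\theta-\theta^0)$ is within $o_P(1)$ of $\mathrm N_p(U_n,\sigma_0^2C_\infty^{-1})$ in total variation.

Let $\pi_n(z)$ be the vector of model probabilities obtained when $\sqrt n(\theta-\theta^0)\sim\mathrm N_p(z,\sigma_0^2C_\infty^{-1})$. The maps $\pi_n$ are Lipschitz uniformly in $n$, by the total variation bound for a normal shift. So for every continuous function $\Psi$ on the probability simplex,
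$$
\mathbb E_0\Psi(\pi(\cdot\mid Y))-\mathrm E\Psi(\pi_n(U))\to0.
$$
The same limit holds under Assumption 3 with $\sigma=\sigma_0$. We may therefore bound $\limsup_n\mathbb E_0\Psi$ under that assumption. Take
$$
\Psi(\pi)=\sum_{S\ne S_0}\min\big[\pi(S),\ \{2\pi(S)-\pi(S_0)\}_+\big].
$$
It is at least $1-\alpha$ when $S_0\notin\mathcal H_{1-\alpha}$, and its mean is at most the probability in (A.8). For large $n$, all margins exceed $\eta\lambda_0/(3\sigma_0)$. Lemma 5 and Markov's inequality give the result, with $K$ enlarged to cover the case where this number is below $M_0$. ∎

**Proof of Theorem 4.** (a) The singular values of an $n\times d$ standard normal matrix, $d\le n$, lie within $\sqrt d+r$ of $\sqrt n$ with probability at least $1-2e^{-r^2/2}$ (Davidson and Szarek, 2001). Take $\kappa=\kappa(r_0)$ large and $\delta$ small. The sets $T$ in Assumption 1 then have size at most $n/16$ and number at most $e^{n/64}$. A union bound with $r=\sqrt n/4$, and the same inequality for $X$ or $X^{\mathrm T}$, verify Assumption 1 with probability tending to one. Assumption 2 holds for large $n$. The statements below also hold with probability tending to one, uniformly over $\Theta_n$.

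Put $G=C_{11}^{-1}-I$, so that $\|G\|\le3\sqrt\delta$. Active coordinates satisfy $M_j\ge\tau\{1-|(G\gamma)_j|\}$. The law of $G\gamma$ is invariant under rotations fixing $\gamma$. We may thus write $G\gamma=A\gamma+B\tilde\zeta/\|\tilde\zeta\|$, where $\tilde\zeta$ is the part of a standard normal vector $\zeta$ orthogonal to $\gamma$, $|A|\le3\sqrt\delta$ and $|B|\le3\sqrt{\delta s_0}$. Since $\|\tilde\zeta\|\ge\sqrt{s_0}/2$ and $|\tilde\zeta_j|\le|\zeta_j|+1$,
$$
M_j\ge\tau\{1-3\sqrt\delta\,(3+2|\zeta_j|)\}.
$$
Given $X_{(1)}$, the entries of $C_{21}C_{11}^{-1}\gamma$ are i.i.d. centered normal with variance $\gamma^{\mathrm T}C_{11}^{-1}\gamma/n\le9\delta$. So the same inequality holds for inactive coordinates, with further i.i.d. standard normal $\zeta_j$. For small $\delta$, the law of large numbers gives
$$
\sum_j(\tau/2-M_j)_+^2\le p\tau^2e^{-c_3/\delta},
$$
with $c_3$ an absolute constant.

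As in Remark 1, $m\ge(p/2)\bar\Phi(\tau\sqrt\kappa)$. Thus (3.1) holds with $M=\tau/2$ when $\tau$ is large and $\delta\tau^2$ is small. Since $m\to\infty$, Theorem 2 gives the coverage.

For $\tau\ge4$, the $j$th summand in Theorem 3 is at most $e^{-c\tau^2/16}+2(\tau/2-M_j)_+^2$. This gives the size bound, as the exceptional designs contribute only $o(p)$.

(b) Fix $s_0$ disjoint pairs of coordinates. Independently in each pair, give the value $\lambda_n$ to one member chosen uniformly at random. Set all other coefficients to zero. Condition on a design with $\|C_n\|\le\kappa$, an event whose probability tends to one. The data $x$ can then be generated from
$$
\tilde x\sim\mathrm N_p(\sqrt n\theta^0/\sigma_0,\ \kappa^{-1}I_p)
$$
by adding independent $\mathrm N_n(0,I_n-ZZ^{\mathrm T}/\kappa)$ noise to $Z\tilde x$.

The two possible laws of a pair of coordinates of $\tilde x$ have a common part of mass $\varpi=2\bar\Phi(\tau\sqrt{2\kappa})$. So, independently with probability $\varpi$, each pair is drawn from a law that does not depend on its active member. Reveal $\tilde x$, the $N\sim\mathrm{Bin}(s_0,\varpi)$ pairs of this kind, and the active members of all other pairs. Then $S_0$ is uniform on $2^N$ models, and
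$$
\mathrm P(S_0\in\mathcal G,\ |\mathcal G|\le2^{s_0\varpi/2})\le\mathrm E\min(1,2^{s_0\varpi/2-N})+o(1)\to0.
$$
Hence $|\mathcal G|>2^{s_0\varpi/2}$ with probability at least $1/2-o(1)$ under this prior, which proves (b). ∎

**Proof of Theorem 5.** Since $l_\tau$ is even, $\chi(\tau)$ has the sign of $\mathrm El_\tau(U_\tau)$, where $U_\tau$ has density proportional to $\Phi(z-\tau)\phi(z)$. The density of $U_\tau-\tau$ at $r$ is proportional to $e^{-\tau r}\Phi(r)\phi(r)$. Therefore
$$
\frac d{d\tau}\mathrm El_\tau(U_\tau)=\mathrm E\Big[\frac{\partial}{\partial\tau}\{l_\tau(\tau+r)\}\Big|_{r=U_\tau-\tau}\Big]-\operatorname{Cov}\{U_\tau,l_\tau(U_\tau)\}.
$$
Differentiation under the integral is justified because $l_\tau$ and the displayed derivative grow at most quadratically, locally uniformly in $\tau$.

The first term is positive, since $\pi_\tau(\tau+r)=\Phi(r)+\Phi(-r-2\tau)$ strictly decreases in $\tau$. The covariance is nonpositive, since $l_\tau(z)$ decreases in $|z|$, while
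$$
\mathrm E(U_\tau\mid|U_\tau|=z)=z\,\frac{\Phi(z-\tau)-\Phi(-z-\tau)}{\Phi(z-\tau)+\Phi(-z-\tau)}
$$
increases in $z\ge0$. So $\mathrm El_\tau(U_\tau)$ is continuous and strictly increasing.

It is negative for small $\tau$, because then $\pi_\tau>1/2$ everywhere. For large $\tau$, note that $U_\tau$ has the law of $\zeta_1$ given $\zeta_1+\zeta_2>\tau$, for independent standard normals. Hence $U_\tau-\tau/2$ is bounded in $L_2$, and $l_\tau(U_\tau)\to\infty$ in probability. For $\tau\ge1$ we have $l_\tau(z)\ge-K\{1+(|z|-\tau)_+^2\}$, so the negative part has bounded mean. Thus $\mathrm El_\tau(U_\tau)\to\infty$. It follows that $\chi$ has a unique zero $\tau_*$ and has the sign of $\tau-\tau_*$.

Now put $z=Z^{\mathrm T}x$. Given $Y$, the events $\{j\in S^*\}$ are independent, with probabilities $\pi_\tau(z_j)$. Hence
$$
\Lambda:=\log\frac{\pi(S_0\mid Y)}{\pi(S^*\mid Y)}=\sum_{j\notin S_0}l_\tau(z_j)\mathbf 1\{j\in S^*\}-\sum_{j\in S_0}l_\tau(z_j)\mathbf 1\{j\notin S^*\}.
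$$
The terms of the first sum are i.i.d. with mean $\chi(\tau)$. Each term of the second has absolute mean at most $\sup_z\{1-\pi_\tau(z)\}|l_\tau(z)|$, which is finite because $\pi_\tau\ge2\bar\Phi(\tau)$. So $\Lambda/p\to\chi(\tau)$ in probability.

If $S_0\notin\mathcal H_{1-\alpha}$, then $\mathrm P(\Lambda\le0\mid Y)\ge1-\alpha$. If $S_0\in\mathcal H_{1-\alpha}$, then $\mathrm P(\Lambda\ge0\mid Y)>\alpha$. Markov's inequality gives both limits. ∎
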